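\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Sn}{\mathbb{S}^{n}}
\newcommand{\Tf}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Wass}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MA}{Monge--Amp\`ere}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Second-order convergence without regularity]{Second-order convergence without regularity for optimal transport on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a monotone scheme can solve the optimal transport problem on the sphere $\Sn$ to second order in the maximum norm, however singular the solution is. The cost is the squared geodesic distance. The source is an arbitrary probability measure, and the target density is constant or, more generally, log-concave in normal coordinates. On $N$ adaptively chosen nodes, the error is $O(N^{-2/n}\log^4N)$ for the potential and $O(N^{-1/n}\log^2N)$ for the map in $L^2$. Apart from the logarithms, neither rate can be improved for any absolutely continuous source. If the source density is bounded, a uniformly random point cloud achieves the same orders, and only the weights are adapted. The proof rests on a new stability theorem: moving mass within small sections of the potential, while preserving barycenters, changes the potential by little more than the height of those sections.
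\end{abstract}

\maketitle

This article concerns the accuracy with which optimal transport between two probability measures $\mu$ and $\nu$ on the sphere $\Sn$, $n\geq2$, can be computed for the cost
\[ c(x,y)=\tfrac12 d(x,y)^2, \]
where $d$ is the geodesic distance. The solution is encoded by a potential $u$, which satisfies a \MA{} type equation in a weak sense. In mesh generation for atmospheric models~\cite{McRae,Weller}, one measure is uniform and the other comes from a monitor function that may vary sharply. Error bounds that require no smoothness of $u$ are therefore of particular interest.

Hamfeldt and Turnquist~\cite{HT1,HT2} developed monotone schemes for this equation on general point clouds, using geodesic normal coordinates. Their framework allows a source density that is only integrable. Under a uniqueness assumption it gives uniform convergence, but no rate. For linear equations on closed manifolds they later obtained rates, which are lower than the order of consistency~\cite{HT3}. Another monotone method replaces $\mu$ by a sum of point masses and solves the resulting semi-discrete problem~\cite{Cui,KMT,OP}. This is the scheme we use.

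The available error bounds for the semi-discrete method are of two kinds. Those of the first kind assume regularity. In Euclidean space, Nochetto and Zhang~\cite{NZ} proved pointwise rates up to second order for sufficiently smooth, uniformly convex solutions of the Dirichlet problem on translation invariant grids. Berman~\cite{Berman} and Li and Nochetto~\cite{LN} obtained the rate $h^{1/2}$ for regular transport maps, where $h\approx N^{-1/n}$ is the resolution of $N$ nodes. Bounds of the second kind hold for arbitrary $\mu$ and follow from stability in a Wasserstein distance. On manifolds, Kitagawa, Letrouit, and M\'erigot~\cite{KLM} obtain $h^{1/2}$ for potentials and $h^{1/6}$ for maps, both in $L^2$. The recent sharp Euclidean estimates~\cite{LM,OpenAI,WW} give $h$ and $h^{1/3}$. A bound that holds for every displacement of the data by $h$ cannot be better than $h$ for potentials, or than $h^{1/2}$ for maps~\cite{Gigli}.

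There are three obstacles to going further. (1) A singular solution has no Taylor expansion, so there is no useful truncation error. (2) Second-order accuracy requires a cancellation, which is normally obtained from second derivative estimates for the linearized equation. Here that equation has no uniform ellipticity, and $\mu$ has no doubling property. (3) The regions on which $u$ is nearly flat can be very thin, and on the sphere they are also curved.

In this article, we construct a sequence of point clouds and weights, each computed from $\mu$ and the previous discrete solution, for which
\[ \|u^N-u\|_\infty\leq CN^{-2/n}\log^4N \]
for every probability measure $\mu$ (Theorem~\ref{thm:adaptive}). On $\mathbb S^2$ this is $O(h^2|\log h|^4)$. The maps converge to first order, and both orders are optimal for every integrable source density (Theorem~\ref{thm:optimal}). For bounded densities, the nodes can be drawn at random in advance (Theorem~\ref{thm:random}). The target must satisfy a log-concavity condition, which holds for constant and nearly constant densities. To our knowledge, second-order convergence for arbitrary data was not previously known in the Euclidean setting either.

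The method also uses normal coordinates, but centers them near the \emph{image} of a node under the transport map. In such a chart, every $c$-convex function becomes convex after the addition of a fixed quadratic. Collapsing mass to its barycenter then produces an error with a sign. We exploit this sign by testing the linearized equation with solutions of nonlinear obstacle problems.

\section{Background}

\subsection{Optimal transport on the sphere}
We write $\Tf_x$ for the tangent space at $x$, $|E|$ for the volume of a set, and $\osc v=\sup v-\inf v$. The Wasserstein distances are $\Wass_1$ and $\Wass_2$. The $c$-transform of $v$ is
\[ v^c(y)=\sup_{x\in\Sn}\{-c(x,y)-v(x)\}, \]
and $v$ is \emph{$c$-convex} if $v=v^{cc}$. Such a function is $\pi$-Lipschitz and semiconvex, with $D^2v\geq-I$ and $\osc v\leq\pi^2/2$. We set
\[ \D_v(x,y)=v(x)+v^c(y)+c(x,y)\geq0,\qquad \partial^cv(x)=\{y:\D_v(x,y)=0\}. \]
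Where $v$ is differentiable, $|\nabla v(x)|<\pi$ and $\partial^cv(x)$ is the single point $T_v(x)=\exp_x\nabla v(x)$. The map in the opposite direction is $S_v=T_{v^c}$. For $c$-convex $v$ and $w$,
\begin{equation}\label{eq:osc}
\osc(v^c-w^c)=\osc(v-w),\qquad |\D_v-\D_w|\leq\osc(v-w).
\end{equation}

The target $\nu$ is fixed throughout and is subject to the following conditions.

\begin{hypothesis}[Conditions on the target]\label{hyp:target}
The probability measure $\nu=f_2\,dy$ satisfies:
\begin{enumerate}
\item[(a)] The density $f_2$ is smooth and positive.
\item[(b)] For every $x\in\Sn$, the function
\[ V_x(p)=-\log f_2(\exp_xp)-(n-1)\log\frac{\sin|p|}{|p|} \]
is convex on $\{p\in\Tf_x:|p|<\pi\}$.
\end{enumerate}
\end{hypothesis}

Note that $e^{-V_x}$ is the density of $\nu$ in normal coordinates at $x$. By the product formula for the sine, the second term of $V_x$ has Hessian at least $\frac{n-1}{3}I$. The hypothesis therefore holds for the constant density and for all smooth densities in a $C^2$ neighborhood of it.

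The \MA{} measure of a $c$-convex function is $\M[v]=(S_v)_\#\nu$; equivalently, $\M[v](E)=\nu(\partial^cv(E))$. By McCann's theorem~\cite{McCann}, the equation
\begin{equation}\label{eq:weak}
\M[u]=\mu
\end{equation}
has a $c$-convex solution for every probability measure $\mu$, and $S_u$ is the unique optimal map from $\nu$ to $\mu$. This determines $\nabla u^c$ almost everywhere, and hence determines $u$ up to a constant. We denote the mean-zero solution by $u_\mu$. By uniqueness and the Arzel\`a--Ascoli theorem, weak convergence of measures implies uniform convergence of these potentials.

\subsection{Regularity}
Let $A(p)=D^2_{xx}c(x,\exp_xp)$ for $p\in\Tf_x$ with $|p|<\pi$. When $\mu=f_1\,dx$, the classical form of~\eqref{eq:weak} is
\begin{equation}\label{eq:PDE}
e^{-V_x(\nabla u)}\det W=f_1,\qquad W=D^2u+A(\nabla u)\geq0.
\end{equation}
We will use three known results.

\begin{theorem}[Regularity]\label{thm:known}
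Let $u=u_\mu$.
\begin{enumerate}
\item[(a)] \cite[Theorem~2.4]{LoeperSphere} If $\mu$ has a smooth positive density, then $u$ and $u^c$ are smooth. In particular, $T_u$ is a diffeomorphism and $W>0$.
\item[(b)] \cite[Theorem~2.3]{LoeperSphere} If $-x\in\partial^cu(x)$ for some $x$, then $\partial^cu(x)=\Sn$, so that $\mu$ is a point mass.
\item[(c)] \cite[Theorem~4.2]{CMS} If $\mu=f_1\,dx$, then~\eqref{eq:PDE} holds $\mu$-almost everywhere, with the Hessian taken in the sense of Alexandrov. The corresponding equation for $u^c$, with $f_1$ and $f_2$ exchanged, holds $\nu$-almost everywhere.
\end{enumerate}
\end{theorem}

Part (a) serves only to justify computations with mollified data. None of our bounds depends on higher derivatives of a potential.

\subsection{A monotone scheme}
Given distinct nodes $x_1,\dots,x_N$ and positive weights $m_i$ with sum one, the semi-discrete scheme seeks values $v_i$ such that
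\begin{equation}\label{eq:scheme}
m_i-\nu\big(\{y: v_i-v_j\leq c(x_j,y)-c(x_i,y)\text{ for all }j\}\big)=0,\qquad i=1,\dots,N.
\end{equation}
The left-hand side is non-decreasing in each difference $v_i-v_j$, so the scheme is monotone in the sense used in~\cite{HT1}. We extend a solution to the sphere as the $c$-transform of $\max_i\{-c(x_i,\cdot)-v_i\}$ and subtract its mean. The result is exactly the potential of the measure $\sum m_i\delta_{x_i}$. Our task is to choose the nodes and weights.

\section{PDE on the Sphere}

Until Section~\ref{sec:cover}, constants $C$ depend only on $n$ and $f_2$.

\subsection{Convexity in normal coordinates}
For a function $v$ on the sphere and $y\in\Sn$, define
\[ v_y(q)=v(\exp_yq)+\tfrac12|q|^2,\qquad q\in\Tf_y,\ |q|\leq\pi. \]
If $v$ is $c$-convex, this differs from $\D_v(\exp_yq,y)$ by a constant. We also introduce the Taylor remainder
\[ R(p,p')=A(p)+DA(p)[p'-p]-A(p'). \]
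The next lemma collects curvature properties of the sphere due to Loeper~\cite{LoeperSphere} and to Kim and McCann~\cite{KM}; see also~\cite{FKM}. A short proof is given in Appendix~\ref{app:curvature}.

\begin{lemma}[Convexity in charts]\label{lem:convex}
Let $a_0=1/(4\pi^2)$.
\begin{enumerate}
\item[(a)] For $|p|,|p'|<\pi$ we have $R(p,p')(\zeta,\zeta)\geq a_0|(p'-p)\wedge\zeta|^2$. In particular, $A$ is concave.
\item[(b)] Let $x(t)=\exp_y(q+te)$ and $g(t)=c(x(t),y)-c(x(t),y')$. Whenever $|q+te|<\pi$ and $x(t)\neq-y'$,
\[ g'=(p'-p)\cdot\dot x,\qquad g''=R(p,p')(\dot x,\dot x), \]
where $p=\exp_{x(t)}^{-1}y$ and $p'=\exp_{x(t)}^{-1}y'$.
\item[(c)] If $v$ is $c$-convex, then $v_y$ is convex and $2\pi$-Lipschitz for every $y$.
\end{enumerate}
\end{lemma}

\subsection{Linearization}
When $\mu$ has a smooth positive density $f_1$, the linearization of the logarithm of~\eqref{eq:PDE} at $u=u_\mu$ is
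\begin{equation}\label{eq:L}
L\phi=\tr\big(W^{-1}(D^2\phi+DA(\nabla u)[\nabla\phi])\big)-\nabla V_x(\nabla u)\cdot\nabla\phi.
\end{equation}

\begin{lemma}[Linearized equation]\label{lem:linear}
We have $f_1L\phi=\operatorname{div}(f_1W^{-1}\nabla\phi)$. If $\mu_s=f_{1,s}\,dx$ is a smooth family of smooth positive probability densities, then $u_{\mu_s}$ is continuously differentiable in $s$. Its derivative $z$ is smooth and solves $Lz=\partial_s\log f_{1,s}$.
\end{lemma}

\begin{proof}
The left-hand side of~\eqref{eq:PDE} is the density of the pullback $T_u^*\nu$. With $J$ the differential of $\exp_x$ at $\nabla u$, we have $DT_u=JW$. The first variation of $T_u$ in the direction $\phi$ is thus $J\nabla\phi=DT_u(W^{-1}\nabla\phi)$. The variation of $T_u^*\nu$ is then the Lie derivative of $\mu$ along $W^{-1}\nabla\phi$, which proves the first claim.

It follows that $f_1L$ is an isomorphism between the mean-zero subspaces of $C^{2,\alpha}$ and $C^\alpha$. Near any $s$, the implicit function theorem gives a $C^1$ family of solutions $w$ of~\eqref{eq:PDE} with $|\nabla w|<\pi$ and with $T_w$ a diffeomorphism. For each $y$, a minimum point $x$ of $w+c(\cdot,y)$ differs from $-y$ and satisfies $T_w(x)=y$. Since $T_w$ is bijective, every $x$ minimizes $w+c(\cdot,T_w(x))$. Hence $w$ is $c$-convex and is the required potential.
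\end{proof}

We also need a rough stability bound, in which any positive exponent would do. Such a bound follows from~\cite{KLM}; Appendix~\ref{app:rough} contains a direct proof.

\begin{lemma}[Rough stability]\label{lem:rough}
With $\gamma=1/(2n+2)$, all probability measures $\mu,\mu'$ satisfy
$\osc(u_\mu-u_{\mu'})\leq C\Wass_1(\mu,\mu')^\gamma$.
\end{lemma}

\subsection{A maximum norm estimate}
In this subsection, $\mu$ has a smooth positive density and $u=u_\mu$. Our goal is the following estimate, whose constant does not depend on $\mu$.

\begin{theorem}[Maximum norm estimate]\label{thm:linear}
Let $\epsilon>0$, and let $z$ be smooth with $|Lz|\leq H$. Suppose that for every $c$-convex function $\tilde u$,
\begin{equation}\label{eq:onesided}
\int(\tilde u-u)\,Lz\,d\mu\geq-\epsilon\,\mu(\{\tilde u\neq u\}).
\end{equation}
Then $\osc z\leq C\epsilon\log^2(2+H/\epsilon)$.
\end{theorem}

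We first construct the test functions. They are nonlinear analogues of the obstacle solutions that produce mean value sets for divergence form operators~\cite{BlankHao}. We obtain them from transport problems with a density constraint, as studied in~\cite{DMSV}. The use of an auxiliary \MA{} equation to produce a subsolution is borrowed from complex geometry~\cite{ChenCheng,GPT}.

\begin{lemma}[Localized perturbations]\label{lem:obstacle}
Let $E$ be a Borel set with $m=\mu(E)\in(0,\frac12]$, and let $0<|t|\leq\frac12$. There exist a set $E'$ disjoint from $E$, with $\mu(E')=m$, and a $c$-convex function $\tilde u$ such that
\[ \M[\tilde u]=(1+t1_E-t1_{E'})\mu,\qquad \tilde u=u\quad\text{almost everywhere outside }E\cup E'. \]
\end{lemma}

\begin{proof}
If $m=\frac12$, take $E'=\Sn\setminus E$ and solve~\eqref{eq:weak}. Otherwise, let $a=1+t$ on $E$ and $a=1-t$ elsewhere. Let $\mathcal K$ be the set of probability measures $\sigma$ with $t(\sigma-a\mu)\geq0$. It is convex and weakly compact, and it is non-empty because $\int a\,d\mu=1-t(1-2m)$. The optimal transport cost from $\sigma$ to $\nu$ is
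\[ \mathcal C(\sigma)=\max_w\Big\{-\int w\,d\sigma-\int w^c\,d\nu\Big\}, \]
and the maximum is attained at $u_\sigma$. Let $\tilde\mu$ minimize $\mathcal C(\sigma)+\int u\,d\sigma$ over $\mathcal K$. Put $\tilde u=u_{\tilde\mu}$ and $G=\tilde u-u$.

For $\sigma\in\mathcal K$ and $\sigma_r=\tilde\mu+r(\sigma-\tilde\mu)$, we have
\[ \mathcal C(\sigma_r)-\mathcal C(\tilde\mu)\leq-r\int u_{\sigma_r}\,d(\sigma-\tilde\mu). \]
Letting $r\downarrow0$ shows that $\tilde\mu$ maximizes $\int G\,d\sigma$ over $\mathcal K$.

If $t>0$, add a constant to $\tilde u$ so that $\max G=0$. Then $\tilde\mu=a\mu$ on $\{G<0\}$. If $t<0$, we can add a constant so that $\tilde\mu=a\mu$ on $\{G>0\}$ and $\tilde\mu=0$ on $\{G<0\}$. The points $S_{\tilde u}(y)$ and $S_u(y)$ minimize $\tilde u+c(\cdot,y)$ and $u+c(\cdot,y)$ respectively, so $G(S_{\tilde u}(y))\leq G(S_u(y))$ for almost every $y$. Hence $\mu(\{G<0\})\leq\tilde\mu(\{G<0\})=0$, and the open set $\{G<0\}$ is empty.

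In both cases, $G$ has one sign and $\tilde\mu=a\mu$ on $\{G\neq0\}$. At a point of $\{G=0\}$ where $\tilde u$ is differentiable, $\partial^c\tilde u=\partial^cu$. If $t>0$, this covers all of $\{G=0\}$, since the semiconvex function $\tilde u$ is touched from above by $u$. If $t<0$, the remaining points are null for both $\mu$ and $\tilde\mu\leq a\mu$. Thus $\tilde\mu=\mu$ on $\{G=0\}$.

The constraint defining $\mathcal K$ now forces $\mu(E\cap\{G=0\})=0$. We take $E'=\{G\neq0\}\setminus E$, and mass balance gives $\mu(E')=m$.
\end{proof}

\begin{lemma}[Approximate linear solutions]\label{lem:test}
In the setting of Lemma~\ref{lem:obstacle}, the function $G=\tilde u-u$ satisfies
\begin{equation}\label{eq:sub}
LG\geq\log(1+t1_E-t1_{E'})
\end{equation}
in the sense of distributions. For every smooth $z$,
\begin{equation}\label{eq:approx}
\Big|\int G\,Lz\,d\mu-t\int_Ez\,d\mu+t\int_{E'}z\,d\mu\Big|\leq2mt^2\osc z.
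\end{equation}
\end{lemma}

\begin{proof}
Since $G$ is semiconvex, $LG$ is a measure with non-negative singular part. Its absolutely continuous part is given by~\eqref{eq:L} with the Alexandrov Hessian. Let $\tilde W=D^2\tilde u+A(\nabla\tilde u)$. By the concavity of $A$ and the convexity of $V_x$, almost everywhere
\begin{align*}
LG&\geq\tr(W^{-1}\tilde W)-n-V_x(\nabla\tilde u)+V_x(\nabla u)\\
&\geq\log\det(W^{-1}\tilde W)-V_x(\nabla\tilde u)+V_x(\nabla u).
\end{align*}
Theorem~\ref{thm:known}(c) identifies the last expression with the right-hand side of~\eqref{eq:sub}.

By Lemma~\ref{lem:linear}, the measure $(LG-t1_E+t1_{E'})\mu$ has total mass zero. Since $\log(1+r)\geq r-r^2$ for $|r|\leq\frac12$, its negative part has mass at most $2mt^2$. Integrating $z$ against it and using the symmetry of $L$ gives~\eqref{eq:approx}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
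Write $\langle z\rangle_E$ for the $\mu$-average of $z$ over $E$, and assume that $\langle z\rangle_{\Sn}=0$. Fix an integer $k\geq1$ and set
\[ \tau=\frac1{4k},\qquad \beta=\frac\epsilon\tau+\tau\osc z. \]
Let $0<\mu(E)\leq\frac12$, and apply Lemma~\ref{lem:obstacle} with $t=-\tau$. From~\eqref{eq:onesided} and~\eqref{eq:approx} we obtain $\langle z\rangle_E-\langle z\rangle_{E'}\leq2\beta$, that is,
\[ \langle z\rangle_E\leq\langle z\rangle_{E\cup E'}+\beta. \]
The set $E\cup E'$ has twice the measure of $E$. Iterating $k$ times shows that $\langle z\rangle_E\leq k\beta$ whenever $\mu(E)=2^{-k}$. Hence the open set $O=\{z>k\beta\}$ has measure less than $2^{-k}$.

Now apply Lemma~\ref{lem:obstacle} with $t=\frac12$ to a set of measure $2^{-k}$ that contains $O$. By~\eqref{eq:sub}, $LG\geq\frac13$ in $O$. By Lemma~\ref{lem:rough}, $\osc G\leq C2^{-\gamma k}$. The Lipschitz function $z+3HG$ is a weak subsolution in $O$, so the maximum principle gives
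\[ \max z\leq k\beta+CH2^{-\gamma k}. \]
Starting with $t=\tau$ in place of $t=-\tau$, we get the same bound for $-\min z$. Since $2k\beta=8k^2\epsilon+\frac12\osc z$, it follows that
\[ \osc z\leq16k^2\epsilon+CH2^{-\gamma k}. \]
We conclude by choosing $k=\lceil\gamma^{-1}\log_2(2+H/\epsilon)\rceil$.
\end{proof}

\section{Convergence}

\subsection{Discrete formulation}\label{sec:method}
The discretization is built from regions on which a potential is nearly constant in a suitable chart.

\begin{definition}[Patch]
A \emph{$\delta$-patch} for a $c$-convex function $v$ is a triple $(y,q,P)$, where $y\in\Sn$, $q\in\Tf_y$, and $P=-P$ is a convex body in $\Tf_y$, such that $q+P$ lies in the open ball of radius $\pi$ and
\[ \osc_{q+P}v_y\leq\delta. \]
The \emph{core} of the patch is $\exp_y(q+\frac12P)$.
\end{definition}

Set $\delta_k=5\cdot2^{-k}$ and $\theta_k=\theta_0(k+1)^{-2}$. The small constant $\theta_0$ depends only on $n$ and $f_2$ and is fixed in Lemma~\ref{lem:halving}. Starting from $u^{(0)}=0$, we pass from $u^{(k)}$ to $u^{(k+1)}$ in four steps.

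\begin{enumerate}
\item[1.] Cover the sphere by the cores of finitely many $\delta_k$-patches for $u^{(k)}$. Lemma~\ref{lem:cover} gives a greedy construction.
\item[2.] For each patch $(y,q,P)$, cover $q+\frac12P$ by at most $(1+4/\theta_k)^n$ translates of $\frac{\theta_k}4P$. Intersect these with $q+\frac12P$, map them to the sphere, and remove overlaps. This gives a Borel partition into cells $U_i$. Let $(y_i,q_i,P_i)$ be the patch from which $U_i$ came.
\item[3.] For each cell of positive mass, define a weight and a node by
\[ m_i=\mu(U_i),\qquad b_i=\frac1{m_i}\int_{U_i}\exp_{y_i}^{-1}x\,d\mu(x),\qquad x_i=\exp_{y_i}b_i. \]
\item[4.] Merge any coincident nodes, solve~\eqref{eq:scheme}, and call the resulting mean-zero potential $u^{(k+1)}$.
\end{enumerate}

If the nodes must belong to a prescribed point cloud $\G$, we modify Step~3 as follows.

\begin{enumerate}
\item[$3'$.] Write $b_i$ as a convex combination of at most $n+1$ points of $\exp_{y_i}^{-1}\G$ that lie in $b_i+\frac{\theta_k}2P_i$. Distribute $m_i$ among the corresponding nodes in these proportions.
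\end{enumerate}

\subsection{Stability}
The following theorem is the central estimate of this article. It holds for all source measures, with a uniform constant.

\begin{theorem}[Stability under barycentric rearrangement]\label{thm:stability}
There is a constant $C_0=C_0(n,f_2)$ with the following property. Let $0<\delta\leq10$ and $0<\theta\leq\frac12$ satisfy
\[ \lambda:=C_0\,\theta\log^2\Big(2+\frac1{\theta\delta}\Big)\leq\frac12. \]
Let $\mu=\sum_i(\exp_{y_i})_\#\sigma_i$ and $\mu'=\sum_i(\exp_{y_i})_\#\sigma_i'$ be probability measures, where the sums are finite. Suppose that for each $i$:
\begin{enumerate}
\item[(a)] $(y_i,b_i,P_i)$ is a $\delta$-patch for $u_\mu$;
\item[(b)] $\sigma_i$ and $\sigma_i'$ are positive measures on $b_i+\theta P_i$ with the same mass $m_i$ and the same barycenter $b_i$.
\end{enumerate}
Then $\osc(u_{\mu'}-u_\mu)\leq\lambda\delta$.
\end{theorem}

\begin{proof}
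We contract each $\sigma_i$ to its barycenter and then expand it to $\sigma_i'$, mollifying along the way.

Let $\eta=(\theta\delta/100)^{1/\gamma}$. Let $\xi_i$ be a random vector such that $b_i+\xi_i$ has law $\sigma_i/m_i$. Thus $\E\xi_i=0$ and $\xi_i\in\theta P_i$. Let $Z_i\in\Tf_{y_i}$ be independent of $\xi_i$, with density a standard mollifier of radius $\eta$. For $0\leq s\leq1$, define
\[ X_i=(1-\eta)(b_i+s\xi_i)+Z_i,\qquad \mu_s=\frac{\eta\,dx}{|\Sn|}+(1-\eta)\sum_im_i\operatorname{Law}(\exp_{y_i}X_i). \]
Since $|X_i|\leq\pi-2\eta$, this is a smooth family of smooth positive densities. Write $u_s=u_{\mu_s}$ and $z=\partial_su_s$, and let $L$ be the linearized operator at $u_s$. Lemma~\ref{lem:linear} gives $|Lz|\leq C\eta^{-2n-1}$.

We claim that
\begin{equation}\label{eq:speed}
\osc z\leq C\theta\delta\log^2\Big(2+\frac1{\theta\delta}\Big)\quad\text{whenever }s>0\text{ and }\osc(u_s-u_\mu)\leq\delta.
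\end{equation}
To prove this, let $\tilde u$ be $c$-convex and put $G=\tilde u-u_s$. Fix $i$ and drop it from the notation. In the chart at $y$,
\[ g:=G\circ\exp_y=\tilde u_y-w,\qquad w=(u_s)_y, \]
and both $\tilde u_y$ and $w$ are convex by Lemma~\ref{lem:convex}(c). Let $\hat\xi$ be a copy of $\xi$ independent of $(\xi,Z)$, and let $\hat X=(1-\eta)(b+s\hat\xi)+Z$. Because $\xi$ and $\hat\xi$ have mean zero,
\begin{equation}\label{eq:symmetrize}
(1-\eta)\E[\nabla g(X)\cdot\xi]=\tfrac12\E\big[(1-\eta)(\nabla g(X)-\nabla g(\hat X))\cdot(\xi-\hat\xi)\big].
\end{equation}
The vector $\xi-\hat\xi$ is a positive multiple of $X-\hat X$. Hence the contribution of $\tilde u_y$ to the bracket on the right is non-negative.

To bound the contribution of $w$, note that the points $X\pm(1-\eta)\zeta/(2\theta)$ lie in $(1-\eta)(b+P)+Z$ for every $\zeta\in\theta P$. On this set, the oscillation of $w$ is at most $2\delta+20\pi\eta\leq3\delta$. Convexity gives $(1-\eta)|\nabla w(X)\cdot\zeta|\leq6\theta\delta$, and the same holds at $\hat X$. The bracket is therefore at least $-24\theta\delta$.

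Moreover, $\nabla g=0$ almost everywhere on $\{g=0\}$, so the bracket vanishes almost surely when $g(X)=g(\hat X)=0$. It follows that~\eqref{eq:symmetrize} is at least $-24\theta\delta\,\mathbb P(g(X)\neq0)$. Summing over $i$ gives
\[ \int G\,Lz\,d\mu_s=\int G\,d(\partial_s\mu_s)\geq-24\theta\delta\,\mu_s(\{G\neq0\}). \]
Theorem~\ref{thm:linear} now yields~\eqref{eq:speed}.

Define $\mu_s'$ in the same way from the measures $\sigma_i'$. Then $\mu_0'=\mu_0$, and~\eqref{eq:speed} holds for this family too. We have $\Wass_1(\mu_1,\mu)+\Wass_1(\mu_1',\mu')\leq C\eta$, so by Lemma~\ref{lem:rough} the corresponding potentials differ by at most $C\theta\delta$. Follow $\mu_s$ from $s=1$ to $s=0$, and then $\mu_s'$ from $s=0$ to $s=1$. As long as the potential remains within $\delta$ of $u_\mu$ in oscillation, \eqref{eq:speed} keeps it within $\lambda\delta/2$, provided $C_0$ is large. By continuity, this holds along the whole path. The final error $C\theta\delta$ is also at most $\lambda\delta/2$ for large $C_0$.
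\end{proof}

\begin{lemma}[Error reduction]\label{lem:halving}
If $\theta_0=\theta_0(n,f_2)$ is small enough, then for every probability measure $\mu$ the method of Section~\ref{sec:method} satisfies $\osc(u^{(k)}-u_\mu)\leq\delta_k$ for all $k$. The same is true with Step~$3'$, for as long as that step can be carried out.
\end{lemma}

\begin{proof}
Choose $\theta_0\leq\frac12$ so that $C_0\theta_k\log^2(2+1/(\theta_k\delta_k))\leq\frac14$ for all $k$. This is possible because the left-hand side is at most $C\theta_0\log^2(1/\theta_0)$.

The claim holds for $k=0$ since $\osc u_\mu<5$. If it holds for $k$, then each $(y_i,b_i,\frac12P_i)$ is a $2\delta_k$-patch for $u_\mu$, because $b_i\in q_i+\frac12P_i$. The set $\exp_{y_i}^{-1}U_i$ and the point $b_i$ lie in one translate of $\frac{\theta_k}4P_i$, so $\exp_{y_i}^{-1}U_i\subset b_i+\frac{\theta_k}2P_i$. Theorem~\ref{thm:stability} applies with $\lambda\leq\frac14$ and gives $\osc(u^{(k+1)}-u_\mu)\leq\delta_k/2$.
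\end{proof}

\subsection{Covering by patches}\label{sec:cover}
It remains to count the nodes. Suppose that $\mu$ is not a point mass, and let $u=u_\mu$. By Theorem~\ref{thm:known}(b) and compactness, there is $\kappa\in(0,1)$ such that
\begin{equation}\label{eq:away}
\D_u(x,y)\leq4\kappa\quad\Longrightarrow\quad d(x,y)\leq\pi-\kappa.
\end{equation}
From now on, constants may also depend on $\kappa$.

The next lemma is a spherical counterpart of the covering of a convex body by Macbeath regions; see~\cite{AFM}. Step~1 of the proof adapts an estimate of Loeper~\cite{LoeperActa}, and Step~4 uses the coordinates of~\cite{MPW}.

\begin{lemma}[Economical covering]\label{lem:cover}
Let $0<\delta\leq5$, and let $v$ be $c$-convex with $\osc(v-u)\leq\delta$. The sphere is covered by the cores of at most $C\delta^{-n/2}$ $\delta$-patches $(y,q,P)$ for $v$, each with $q+P$ in the ball of radius $\pi-\kappa/2$.

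If $\mu$ has a bounded density $f_1$, these patches also satisfy $|P|\geq C^{-1}\delta^{n/2}$, where $C$ depends in addition on $\|f_1\|_\infty$.
\end{lemma}

\begin{proof}
If $\delta>\kappa$, use patches $(y,0,P)$ in which $P$ is the ball of radius $\delta/(4\pi)$. Assume from now on that $\delta\leq\kappa$, and write $\D=\D_v$. By~\eqref{eq:osc} and~\eqref{eq:away}, $d(x,y)\leq\pi-\kappa$ whenever $\D(x,y)\leq3\delta$.

For $t\geq0$, define
\[ Y_t(x)=\{y:\D(x,y)\leq t\},\qquad K_t(x)=\{p\in\Tf_x:|p|\leq\pi,\ \exp_xp\in Y_t(x)\}. \]
By Lemma~\ref{lem:convex}(c), applied to $v^c$, the set $K_t(x)$ is convex. Hence $Y_t(x)$ is connected. Choose $p_x\in K_0(x)$ and put $y_x=\exp_xp_x$. Convexity also gives
\begin{equation}\label{eq:dilate}
K_{3\delta}(x)-p_x\subset3(K_\delta(x)-p_x).
\end{equation}
Let $\ell(x)$ be the diameter of $K_\delta(x)$, and define a norm on $\Tf_x$ by
\[ \|e\|_x=\frac1\delta\max_{p,p'\in K_\delta(x)}(p-p')\cdot e. \]
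Since $K_\delta(x)$ contains the ball of radius $\delta/(2\pi)$ about $p_x$, we have $|e|\leq\pi\|e\|_x$.

\emph{Step 1: Width of the sections.} We show that
\begin{equation}\label{eq:fat}
\ell(x)\,|e|\leq C\sqrt\delta\,\|e\|_x.
\end{equation}
Write $\ell=\ell(x)$, and choose points $\bar p\pm\zeta\in K_\delta(x)$ with $|\zeta|=\ell/2$. We have $\D(x,\exp_xp)=\sup_{x'}g_{x'}(p)$, where
\[ g_{x'}(p)=v(x)-v(x')+c(x,\exp_xp)-c(x',\exp_xp). \]
Let $r=d(x,x')$ and $g(t)=g_{x'}(\bar p+t\zeta)$ for $|t|\leq1$. Suppose first that the curve $y(t)=\exp_x(\bar p+t\zeta)$ avoids $-x'$. We apply Lemma~\ref{lem:convex}(a,b) with the two variables exchanged. Since the exponential map is $1$-Lipschitz,
\[ g''+a_0(g')^2\geq a_0\,|\exp_y^{-1}x'-\exp_y^{-1}x|^2\,|\dot y|^2\geq C^{-1}r^2\ell^2. \]
As $g$ is bounded, $(e^{a_0g})''\geq C^{-1}r^2\ell^2$. Together with $g(\pm1)\leq\delta$, this gives $g_{x'}(\bar p)\leq\delta-C^{-1}r^2\ell^2$. By continuity, the inequality holds for all $x'$.

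On $\{|p|\leq\pi-\kappa/2\}$, the function $g_{x'}$ is $Cr$-Lipschitz. Thus for $|b|\leq\kappa/2$,
\[ g_{x'}(\bar p+b)\leq\delta-C^{-1}r^2\ell^2+Cr|b|\leq\delta+C|b|^2/\ell^2. \]
So $K_{3\delta}(x)$ contains a ball of radius $C^{-1}\ell\sqrt\delta$, and~\eqref{eq:fat} follows from~\eqref{eq:dilate}.

\emph{Step 2: A patch at each point.} Let $q_x=\exp_{y_x}^{-1}x$, and let $B_x$ be the inverse of the differential of $\exp_{y_x}$ at $q_x$. Define
\[ x_e=\exp_{y_x}(q_x+B_xe),\qquad U_\tau(x)=\{x_e:\|e\|_x\leq\tau\}. \]
We take $\tau_0\leq\frac1{16}$ so small that $\|e\|_x\leq\tau_0$ implies $|B_xe|\leq\kappa/2$. For such $e$, and for $y=\exp_xp\in Y_{3\delta}(x)$, Lemma~\ref{lem:convex}(b) and Taylor's formula give
\[ c(x_e,y_x)-c(x_e,y)-c(x,y_x)+c(x,y)=(p-p_x)\cdot e+O(|p-p_x|^2|e|^2). \]
By~\eqref{eq:dilate} and~\eqref{eq:fat}, the remainder is at most $C\delta\|e\|_x^2$. After decreasing $\tau_0=\tau_0(n,\kappa)$, we obtain
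\begin{equation}\label{eq:compare}
\tfrac12\delta\|e\|_x\leq\osc_{Y_\delta(x)}\big(c(x_e,\cdot)-c(x,\cdot)\big)\leq\osc_{Y_{3\delta}(x)}\big(c(x_e,\cdot)-c(x,\cdot)\big)\leq4\delta\|e\|_x.
\end{equation}

Let $x'\in U_{\tau_0}(x)$ and $\alpha=\D(x',y_x)$. By~\eqref{eq:compare},
\begin{equation}\label{eq:shift}
|\D(x',y)-\alpha-\D(x,y)|\leq\delta/4\qquad\text{for }y\in Y_{3\delta}(x).
\end{equation}
For $0\leq t\leq2\delta$, the connected set $Y_{\alpha+t}(x')$ contains $y_x$ and misses the level set $\{\D(x,\cdot)=t+\delta/2\}$. It is therefore contained in $Y_{t+\delta/2}(x)$. In particular, we may use~\eqref{eq:shift} at a zero of $\D(x',\cdot)$, which gives $\alpha\leq\delta/4$. We conclude that
\begin{equation}\label{eq:nested}
Y_t(x')\subset Y_{t+\delta/2}(x),\qquad Y_t(x)\subset Y_{t+\delta/2}(x')\qquad(0\leq t\leq2\delta).
\end{equation}
The bound $0\leq\alpha\leq\delta/4$ also shows that $(y_x,q_x,P_x)$ is a $\delta$-patch, where $P_x=\{B_xe:\|e\|_x\leq\tau_0\}$. Its core is $U_{\tau_0/2}(x)$.

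\emph{Step 3: Engulfing.} Let $\tau=\tau_0/50$, and suppose that $U_\tau(x)$ and $U_\tau(\bar x)$ share a point $x'$. By~\eqref{eq:nested}, $Y_\delta(x)\subset Y_{2\delta}(\bar x)$. For any $x''\in U_\tau(\bar x)$, apply~\eqref{eq:compare} to the pairs $(x,x')$, $(\bar x,x')$, and $(\bar x,x'')$. This gives
\[ \osc_{Y_\delta(x)}\big(c(x'',\cdot)-c(x,\cdot)\big)\leq12\tau\delta<\tfrac14\tau_0\delta. \]
By the lower bound in~\eqref{eq:compare}, $x''$ is not on the boundary of $U_{\tau_0/2}(x)$. Since $U_\tau(\bar x)$ is connected, it lies inside $U_{\tau_0/2}(x)$.

Consequently, if $\{U_\tau(x_j)\}$ is a maximal disjoint family, the cores $U_{\tau_0/2}(x_j)$ cover the sphere.

\emph{Step 4: Counting.} By John's theorem, $\bar p+Q\subset K_\delta(x)\subset\bar p+nQ$ for some point $\bar p$ and centered ellipsoid $Q$. The unit ball of $\|\cdot\|_x$ then contains $\frac\delta{2n}Q^\circ$, where $Q^\circ$ is the polar of $Q$. Hence
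\begin{equation}\label{eq:mahler}
|P_x|\,|K_\delta(x)|\geq C^{-1}\delta^n,\qquad |U_\tau(x)|\,|Y_\delta(x)|\geq C^{-1}\delta^n.
\end{equation}
By~\eqref{eq:nested}, the product $U_\tau(x)\times Y_\delta(x)$ lies in $\Gamma=\{\D\leq2\delta\}$.

Any two points $(x,y)$ and $(x',y')$ of $\Gamma$ satisfy
\[ c(x,y')+c(x',y)-c(x,y)-c(x',y')\geq-4\delta. \]
Cover $\{d\leq\pi-\kappa\}$ by at most $C$ convex product charts in which $\|D^2_{xy}c+I\|\leq\frac12$. If two points in one chart have $x+y=x'+y'$, the left-hand side above is at most $-\frac12|x-x'|^2$. Each slice of $\Gamma$ on which $x+y$ is constant thus has diameter at most $C\sqrt\delta$, and $|\Gamma|\leq C\delta^{n/2}$ by Fubini's theorem. In view of~\eqref{eq:mahler}, a disjoint family $\{U_\tau(x_j)\}$ has at most $C\delta^{-n/2}$ members. A maximal family, chosen greedily, gives the required cover.

\emph{Step 5: Bounded densities.} Let $\phi(p)=\D_u(x,\exp_xp)$. This function is convex, and $0\leq\phi\leq2\delta$ on $K_\delta(x)$. For almost every $p\in K_\delta(x)$, put $y=\exp_xp$ and $x'=S_u(y)$. By Lemma~\ref{lem:convex}(c), the difference $\phi-\D_u(x',\exp_x\cdot)$ is convex. The subtracted function has a minimum at $p$, with Hessian $J^TW^*J$. Here $J$ is the differential of $\exp_x$ at $p$ and $W^*=D^2u^c+A(\nabla u^c)$ is evaluated at $y$.

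Theorem~\ref{thm:known}(c) gives $\det W^*\geq\min f_2/\|f_1\|_\infty$. Thus $\det D^2\phi\geq C^{-1}$ almost everywhere in $K_\delta(x)$. On $\bar p+\frac12Q$, the subgradients of $\phi$ lie in $4\delta Q^\circ$. It follows that $|Q|\leq C\delta^n|Q^\circ|\leq C\delta^n/|Q|$. Hence $|K_\delta(x)|\leq C\delta^{n/2}$, and~\eqref{eq:mahler} gives the lower bound on $|P_x|$.
\end{proof}

\subsection{Convergence theorems}
We can now state and prove the main results.

\begin{theorem}[Convergence (arbitrary data)]\label{thm:adaptive}
Assume Hypothesis~\ref{hyp:target}, and let $\mu$ be any probability measure on $\Sn$. For every $N\geq2$, the method of Section~\ref{sec:method} produces a potential $u^N$ with
\[ \|u^N-u_\mu\|_\infty\leq CN^{-2/n}\log^4N, \]
using at most $N$ nodes over all levels combined. The constant depends on $\mu$ only through $\kappa$ in~\eqref{eq:away}.
\end{theorem}

\begin{proof}
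A point mass is reproduced exactly with one node. Otherwise, Lemmas~\ref{lem:halving} and~\ref{lem:cover} show that the number of nodes used to reach $u^{(k)}$ is at most
\[ C\sum_{j<k}\theta_j^{-n}\delta_j^{-n/2}\leq Ck^{2n}2^{kn/2}. \]
Take the largest $k\geq0$ for which the right-hand side is at most $N$, and let $u^N=u^{(k)}$. Then $k\leq C\log N$ and $\delta_k\leq CN^{-2/n}\log^4N$. Both potentials have mean zero, so the maximum norm of their difference is at most its oscillation. Lemma~\ref{lem:halving} completes the proof.
\end{proof}

\begin{theorem}[Convergence (random point clouds)]\label{thm:random}
Assume Hypothesis~\ref{hyp:target}, and let $\mu$ have a bounded density. Let $\G$ consist of $N\geq2$ independent, uniformly distributed points. With probability at least $1-1/N$, the method with Step~$3'$ produces a potential $u^N$ with
\[ \|u^N-u_\mu\|_\infty\leq CN^{-2/n}(\log N)^{4+2/n}. \]
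\end{theorem}

\begin{proof}
We may assume that $N$ is large. We first show that, for a suitable $C_1$ and with the stated probability, $\G$ meets $\exp_yK$ for every $y$ and every convex body $K\subset\{|q|\leq\pi-\kappa/2\}$ with $|K|\geq C_1(\log N)/N$.

Such a body contains an ellipsoid of volume at least $n^{-n}C_1(\log N)/N$, whose semi-axes are at least $C^{-1}/N$. The base points and ellipsoids are described by a bounded set of parameters in a Euclidean space of fixed dimension. Choose an $N^{-2}$-net in this set, with at most $N^C$ elements, and shrink each ellipsoid of the net by half about its center. Every set $\exp_yK$ contains the image of one of these smaller ellipsoids. Each image misses $\G$ with probability at most $N^{-C_1/C}$. A union bound proves the claim when $C_1$ is large.

Suppose that Step~$3'$ fails for some cell at level $k$. By Carath\'eodory's theorem, $b_i$ is outside the convex hull of the available nodes. Then some hyperplane through $b_i$ cuts off a half of $b_i+\frac{\theta_k}2P_i$ that contains no node. By Lemma~\ref{lem:cover}, this half has volume at least $C^{-1}\theta_k^n\delta_k^{n/2}$. The method can therefore proceed as long as
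\[ \theta_k^n\delta_k^{n/2}\geq C(\log N)/N. \]
At the first $k$ for which this fails, $k\leq C\log N$ and $\delta_k\leq CN^{-2/n}(\log N)^{4+2/n}$. We take $u^N=u^{(k)}$ and apply Lemma~\ref{lem:halving}.
\end{proof}

\begin{theorem}[Convergence of maps and optimality]\label{thm:optimal}
Let $u=u_\mu$. The potentials of Theorem~\ref{thm:adaptive} satisfy
\[ \|d(T_{u^N},T_u)\|_{L^2(\Sn)}+\|d(S_{u^N},S_u)\|_{L^2(\Sn)}\leq CN^{-1/n}\log^2N. \]
Conversely, suppose that $\mu$ has a non-zero absolutely continuous part. Then there is $a>0$ such that, for every $N$ and every probability measure $\mu'$ supported on at most $N$ points,
\[ \|u_{\mu'}-u\|_\infty\geq aN^{-2/n},\qquad \|d(S_{u_{\mu'}},S_u)\|_{L^2(\Sn)}\geq aN^{-1/n}. \]
\end{theorem}

\begin{proof}
For $c$-convex $v$ and $w$, both $\Delta v+n$ and $\Delta w+n$ are positive measures of mass $n|\Sn|$. Since the exponential map is $1$-Lipschitz,
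\begin{equation}\label{eq:maps}
\int d(T_v,T_w)^2\leq\int|\nabla(v-w)|^2=\int(v-w)\,\Delta(w-v)\leq n|\Sn|\osc(v-w).
\end{equation}
By~\eqref{eq:osc}, the same bound holds for $S_v$ and $S_w$. This proves the first claim.

For the converse, choose $\alpha>0$ and a set $E$ of positive volume with $\mu\geq\alpha1_E\,dx$. If $r>0$ is small enough, independently of $N$, then $N$ balls of radius $rN^{-1/n}$ cover at most half of $E$. The maps $S_u$ and $S_{u_{\mu'}}$ push $\nu$ to $\mu$ and $\mu'$, so
\[ \tfrac12\alpha|E|\,r^2N^{-2/n}\leq\Wass_2(\mu,\mu')^2\leq\int d(S_{u_{\mu'}},S_u)^2\,d\nu\leq C\|u_{\mu'}-u\|_\infty. \qedhere \]
\end{proof}

\begin{remark}
For general data, the nodes must depend on $\mu$. Suppose that $\mu$ has an atom at $x_0$ and that the support of $\mu'$ stays at distance $h$ from $x_0$. The function $(u_\mu^c)_{x_0}$ is constant on a convex set of positive volume, and hence on a fixed ball compactly contained in the chart. On that ball, the gradient of the convex function $(u_{\mu'}^c)_{x_0}$ has norm at least $h/C$ almost everywhere. Thus $\osc(u_{\mu'}-u_\mu)\geq h/C$ for every choice of weights, with $C$ depending on $\mu$.
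\end{remark}

\section{Conclusion}
Singularities of the solution cost at most logarithmic factors in the accuracy of the monotone scheme~\eqref{eq:scheme}, provided that mass is collected at barycenters of cells fitted to the potential. For every source measure, the potential is computed to second order and the map to first order. For bounded densities, an unstructured random cloud already contains suitable nodes.

Our estimates count unknowns. They assume that the cell integrals and the discrete systems are evaluated exactly, and we have not analyzed the arithmetic cost. We do not know whether the theorems hold for every smooth positive target density; Hypothesis~\ref{hyp:target}(b) is used only to prove~\eqref{eq:sub}. We have also not tried to optimize the powers of the logarithm, or to treat the logarithmic cost of the reflector antenna problem.

\appendix

\section{Convexity in normal coordinates}\label{app:curvature}

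\begin{proof}[Proof of Lemma~\ref{lem:convex}]
(a) The matrix $A(p)$ has eigenvalue $1$ along $p$ and eigenvalue $|p|\cot|p|$ in the orthogonal directions. The partial fraction expansion of the cotangent gives
\[ A(p)(\zeta,\zeta)=|\zeta|^2-2\sum_{k\geq1}F_k(p),\qquad F_k(p)=\frac{|p\wedge\zeta|^2}{k^2\pi^2-|p|^2}. \]
Put $m=k^2\pi^2-|p|^2$ and $\omega=(p\wedge\zeta)/m$, and define $m',\omega'$ likewise from $p'$. With $e=p'-p$, direct expansion yields
\[ F_k(p')-F_k(p)-\nabla F_k(p)\cdot e=m'|\omega'-\omega|^2+|\omega|^2|e|^2\geq0. \]
For $k=1$ we have $m'\leq\pi^2$ and $|m'-m|\leq2\pi|e|$. Since $e\wedge\zeta=m'(\omega'-\omega)+(m'-m)\omega$, the remainder for $k=1$ is at least $|e\wedge\zeta|^2/(8\pi^2)$. Summing over $k$ proves (a).

(b) The formula for $g'$ follows from $\nabla_xc(x,y)=-\exp_x^{-1}y$. Differentiating again,
\[ g''=(A(p)-A(p'))(\dot x,\dot x)+(p'-p)\cdot\ddot x, \]
where $\ddot x$ is the covariant acceleration. The gradient of $g(t)$ with respect to $y'$, at $y'=y$, is $q+te$, which is affine in $t$. The derivative of $g''$ with respect to $p'$ therefore vanishes at $p'=p$. This means that $(p'-p)\cdot\ddot x=DA(p)[p'-p](\dot x,\dot x)$, which gives the formula for $g''$.

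(c) By (a) and (b), the function $q\mapsto c(\exp_yq,y)-c(\exp_yq,y')$ is convex along every segment of the open ball whose image avoids $-y'$. Since $n\geq2$, continuity makes it convex on the closed ball. The function $v_y$ is a supremum of such functions plus constants. The Lipschitz bound holds because $v$ is $\pi$-Lipschitz and $\exp_y$ is $1$-Lipschitz.
\end{proof}

\section{Rough stability}\label{app:rough}

\begin{proof}[Proof of Lemma~\ref{lem:rough}]
By approximation, we may assume that both measures have smooth positive densities. Let $\mu_s=(1-s)\mu+s\mu'$, $u_s=u_{\mu_s}$, and $z=\partial_su_s$. Lemma~\ref{lem:linear} gives
\[ \int_0^1\!\!\int W^{-1}(\nabla z,\nabla z)\,d\mu_s\,ds=-\int(u_1-u_0)\,d(\mu'-\mu)\leq2\pi\Wass_1(\mu,\mu'). \]
Write $S=S_{u_s}$ and $W^*=D^2u_s^c+A(\nabla u_s^c)$, and let $J$ be as in Lemma~\ref{lem:linear}. Then $\partial_su_s^c=-z\circ S$ and $DS=J^TW^*=(JW)^{-1}$. Hence
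\[ |\nabla(z\circ S)|^2=|W^*J\nabla z|^2\leq(\tr W^*)\,W^{-1}(\nabla z,\nabla z)\circ S. \]
Since $A\leq I$, we have $\int\tr W^*\,dy\leq n|\Sn|$. The Cauchy--Schwarz inequality now gives
\[ \|\nabla(u_1^c-u_0^c)\|_{L^1}\leq C\Wass_1(\mu,\mu')^{1/2}. \]
This gradient is bounded by $2\pi$, so its $L^{n+1}$ norm is at most $C\Wass_1(\mu,\mu')^\gamma$. Morrey's inequality and~\eqref{eq:osc} complete the proof.
\end{proof}

\end{document}
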